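# The Augustin Capacity and Center for Additive Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theorem for the Augustin capacity is extended from a single Rényi divergence to the additive divergences, i.e., the mixtures of Rényi divergences taken in both directions, and its exact range of validity among them is determined. This range consists of two families. In the first, no reverse order exceeds one. In the second, all forward orders are at least one, all reverse orders exceed one, and the weights satisfy one linear inequality. For both families, the minimax identity and the existence of a center are established for every transition probability and every non-empty convex set of input probability measures. For every other additive divergence, the identity is shown to fail on an unconstrained channel with at most four inputs and four outputs. Within the two families, the center is proved to be unique whenever the capacity is finite, except for an explicit two-parameter set of divergences for which uniqueness fails. Van Erven–Harremoës bounds are derived for certain subfamilies. Finally, a question of Nakiboğlu is answered by a constrained Augustin capacity that is bounded over all orders but jumps at order one.

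## I. Introduction

The Shannon capacity is the value of a game. One player picks an input distribution $p$ from a convex set $\mathcal A$, and the other picks an output distribution $q$. The payoff $D(W\|q|p)$ is the $p$-average of the Kullback–Leibler divergence between $W(x)$ and $q$. The order of play is immaterial:

$$\sup_{p\in\mathcal A}\inf_{q}D(W\|q|p)=\inf_{q}\sup_{p\in\mathcal A}D(W\|q|p).\tag{1}$$

With the Rényi divergence $D_\alpha$ in the payoff, the left hand side is the Augustin capacity. Nakiboğlu [1, Thm. 1] proved (1) for every $\alpha\in(0,\infty)$, every channel, and every convex set of finitely supported input distributions. He also proved that when the capacity is finite, a unique $q$ attains the right hand side. This measure, the Augustin center, is the limit of the optimal replies to any capacity achieving sequence.

The Rényi divergences are additive on product measures and satisfy the data processing inequality. Mu, Pomatto, Strack, and Tamuz [2] identified all divergences that have these two properties and are finite on pairs with bounded log-likelihood ratios. On such pairs they are

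$$D(w\|q)=\int_{(0,\infty]}D_\alpha(w\|q)\,\mu(d\alpha)+b\,D_1(q\|w)+\int_{(1,\infty]}D_\tau(q\|w)\,\nu(d\tau).\tag{2}$$

We determine the triples $(\mu,b,\nu)$ for which Nakiboğlu's theorem remains true. If $\nu=0$, then $D$ is convex in $q$, and one expects (1) to hold. Convexity is not necessary, however. We show that (1) holds for all channels and all convex constraint sets iff either $\nu=0$ or

$$b=0,\qquad \mu((0,1))=0,\qquad \int\frac{\tau}{\tau-1}\,\nu(d\tau)\le\mu([1,\infty]).$$

For instance, if $\alpha\in(1,\infty)$ and $\theta\ge0$, then the theorem holds for $D_\alpha(w\|q)+\theta D_\alpha(q\|w)$ iff $\theta\le\frac{\alpha-1}{\alpha}$.

We fix the notation in §I.1 and the model in §I.2, and compare our results with earlier ones in §I.3.

### I.1 Notational Conventions

The set of probability measures on $(\mathsf Y,\mathcal Y)$ is $\mathcal P(\mathcal Y)$. A *pmf* is a probability mass function on a finite set. The total variation norm is $\|\cdot\|$; for vectors it is the $\ell^1$ norm. Operations on vectors are entrywise, and $\wedge$ and $\vee$ denote the minimum and the maximum. For $\tau\in(1,\infty]$ we write $\tau'=\tau/(\tau-1)$, with $\infty'=1$.

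A *partition* $\pi$ is a partition of $\mathsf Y$ into finitely many non-empty measurable sets. The pmf that $q$ induces on $\pi$ is $q_\pi$. Every pmf on $\pi$ is induced by a mixture of point masses.

### I.2 Channel Model

A *channel* $W$ is a transition probability from a measurable space $(\mathsf X,\mathcal X)$ to a measurable space $(\mathsf Y,\mathcal Y)$. No condition is imposed on either $\sigma$-algebra. A *constraint set* is a non-empty subset of $\mathcal P(\mathcal X)$. The model of [1, Thm. 1] is obtained by taking $\mathcal X$ to be the power set and admitting only finitely supported input distributions.

### I.3 Previous Work and Main Contributions

For $\alpha=1$, the unconstrained minimax theorem on general output spaces is due to Kemperman [3]; see also Haussler [4]. Augustin [5] treated cost constraints for $\alpha\le1$. Csiszár [6] and van Erven and Harremoës [7] treated other orders on finite output sets without constraints. The closest result to ours is [1, Thm. 1], described above. Gushchin and Zhdanov [8] proved an unconstrained minimax theorem for $f$-divergences, which are convex in $q$.

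Our contributions are as follows.

1. Theorem 1 characterizes the additive divergences that satisfy (1). To our knowledge, both the second family and the converse are new. Rubboli, Haapasalo, and Tomamichel [9] obtained a classification of mixing measures in a similar spirit, for the different problem of monotonicity of conditional entropies.
2. Theorem 2 determines which of these divergences have unique centers. For them, the convergence of the means is uniform over all channels and convex constraint sets whose capacity is below a given bound.
3. Theorem 3 extends the van Erven–Harremoës bound [1, Lemma 21] to certain mixtures.
4. For a single order, Corollary 1 extends [1, Thm. 1] to arbitrary convex sets of input measures and to $\alpha=\infty$. In [1, Thm. 5], general input measures are admitted for interior cost constraints, with $\mathcal X$ countably separated and $\mathcal Y$ countably generated. Cheng and Nakiboğlu [10] established a unique mean for a single input measure with finite information, for finite orders and countably generated $\mathcal Y$.
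5. Nakiboğlu asked in [1, §IV.2] whether finiteness of the constrained capacity at some order above one implies its right continuity at order one. Example 5 shows that it does not.

## II. Preliminaries

### II.1 The Rényi Divergence

For non-zero non-negative vectors $w$ and $q$, and $\alpha\in(0,1)\cup(1,\infty)$,

$$D_\alpha(w\|q)=\frac{1}{\alpha-1}\ln\sum w^\alpha q^{1-\alpha},\qquad D_1(w\|q)=\sum w\ln\frac wq,\qquad D_\infty(w\|q)=\ln\max\frac wq,$$

where the sums and the maximum run over the support of $w$. For measures one uses densities, integrals, and the essential supremum.

If $w$ is a pmf, then $e^{-D_\alpha(w\|q)}$ is the $w$-weighted power mean of $q/w$ with exponent $1-\alpha$. Hence $D_\alpha(w\|q)$ is nonincreasing in $q$. For a pmf $w$, $\gamma>0$, and $\tau>1$,

$$D_\alpha(w\|\gamma q)=D_\alpha(w\|q)-\ln\gamma,\qquad D_\tau(\gamma q\|w)=D_\tau(q\|w)+\tau'\ln\gamma.\tag{3}$$

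We use the following facts from [7], which concern probability measures and $\alpha\in(0,\infty]$.

- $D_\alpha$ satisfies the data processing inequality, is lower semicontinuous, and is convex in its second argument.
- $D_\alpha$ is nondecreasing in $\alpha$, and $D_\alpha\uparrow D_1$ as $\alpha\uparrow1$.
- $D_\alpha(w\|q)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(q\|w)$ for $\alpha<1$ (skew symmetry).
- $D_\alpha(w\|q)\ge\frac{\alpha\wedge1}{2}\|w-q\|^2$ (Pinsker's inequality).
- $D_\alpha(w\|q)=\sup_\pi D_\alpha(w_\pi\|q_\pi)$, and the supremum is approached along every refining sequence of partitions that generates $\mathcal Y$.

For $\alpha<1$, pmfs $w$ and $v$, and a non-zero non-negative vector $r$, [7, Thm. 30] and (3) give

$$D_\alpha(w\|r)\le\frac{\alpha}{1-\alpha}D_1(v\|w)+D_1(v\|r).\tag{4}$$

If the left hand side is finite, then equality holds for the *tilted pmf* $v\propto w^\alpha r^{1-\alpha}$.

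For pmfs $v_0,v_1$ and $v=(1-t)v_0+tv_1$, the convexity gap of $D_1(\cdot\|w)$ is $(1-t)D_1(v_0\|v)+tD_1(v_1\|v)$. Pinsker's inequality therefore gives

$$D_1(v\|w)\le(1-t)D_1(v_0\|w)+tD_1(v_1\|w)-\frac{t(1-t)}2\|v_0-v_1\|^2.\tag{5}$$

Finally, for positive pmfs,

$$D_\alpha(w\|q)\le2(\alpha\wedge1)\max\left|\ln\frac wq\right|.\tag{6}$$

This follows from $D_\alpha\le D_\infty$, after an application of skew symmetry when $\alpha<1/2$.

### II.2 Additive Divergences

**Definition 1.** Let $\mu$ be a Borel measure on $(0,\infty]$ with $\int(\alpha\wedge1)\,d\mu<\infty$, let $b\in[0,\infty)$, and let $\nu$ be a finite Borel measure on $(1,\infty]$, not all three being zero. The *additive divergence* determined by $(\mu,b,\nu)$ is given by (2) for all pairs of probability measures. We set

$$M=\mu((0,\infty]),\qquad N=\int\tau'\,\nu(d\tau).$$

Either quantity may be infinite.

The name is justified by [2, Thm. 2]. Suppose that a divergence on Polish spaces vanishes on the diagonal, is additive, satisfies the data processing inequality, and is finite on pairs with bounded log-likelihood ratios. That theorem represents it on such pairs as $\int D_t(w\|q)\,dm_0+\int D_t(q\|w)\,dm_1$, for finite measures $m_0,m_1$ on $[1/2,\infty]$. Skew symmetry turns this into (2). Our proofs use only Definition 1.

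An additive divergence inherits the data processing inequality and, by Fatou's lemma, lower semicontinuity on pmfs. Consider the channel that keeps its input with probability $\lambda$ and otherwise replaces it by a sample from $w$. Data processing for this channel gives

$$D(w\|\lambda q+(1-\lambda)w)\le D(w\|q)\qquad\forall\lambda\in[0,1].\tag{7}$$

**Definition 2.** An additive divergence is

- *arithmetic* if $\nu=0$;
- *geometric* if $b=0$, $\mu((0,1))=0$, and $N\le M$;
- *admissible* if it is arithmetic or geometric;
- *degenerate* if it is geometric with $N=M$ and $\mu((1,\infty))=\nu((1,\infty))=0$.

A geometric divergence has $0<M<\infty$. The degenerate divergences are

$$m_1D_1(w\|q)+m_\infty D_\infty(w\|q)+(m_1+m_\infty)D_\infty(q\|w),\tag{8}$$

with $m_1,m_\infty\ge0$ not both zero. The choice $m_1=0$, $m_\infty=1$ gives Hilbert's projective metric.

## III. The Augustin Information

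We define the information for arbitrary input measures in §III.1. In §III.2 we state the inequalities on finite sets from which all of our positive results follow. The lemmas of this section are proved in Appendix A.

### III.1 The Conditional Divergence, Information, and Mean

We define the conditional divergence through partitions, so that no measurability hypothesis is needed.

**Definition 3.** For $p\in\mathcal P(\mathcal X)$ and $q\in\mathcal P(\mathcal Y)$, let

$$D^\pi(W\|q|p)=\int D(W(x)_\pi\|q_\pi)\,p(dx),\qquad D(W\|q|p)=\sup_\pi D^\pi(W\|q|p).\tag{9}$$

The *Augustin information* is $I(p;W)=\inf_qD(W\|q|p)$. A $q$ attaining this infimum is a *mean* of $p$.

By data processing, $D^\pi$ does not decrease when $\pi$ is refined. Definition 3 agrees with the usual one in the settings of [1] and [10].

**Lemma 1.** *If $p$ has finite support or $\mathcal Y$ is countably generated, then $D(W\|q|p)=\int D(W(x)\|q)\,p(dx)$.*

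### III.2 Interpolation Between Output Distributions

For pmfs $q_0,q_1$ on the same set and $t\in(0,1)$, let

$$\bar D_t(w)=(1-t)D(w\|q_0)+tD(w\|q_1).$$

A pmf $q$ *interpolates with gain* $g\in\mathbb R$ if $D(w\|q)\le\bar D_t(w)-g$ for every pmf $w$. It is a *midpoint* of $q_0$ and $q_1$ if this holds with $t=1/2$ and $g=0$. Since $q$ does not depend on $w$, these inequalities can be integrated over the inputs of any channel.

**Lemma 2.** *Let $D$ be an additive divergence.*

(a) *If $D$ is arithmetic, then $(1-t)q_0+tq_1$ interpolates with gain $0$.*

(b) *Let $D$ be geometric. If $q_0\perp q_1$, then $\bar D_t\equiv\infty$. Otherwise the normalization of $q_0^{1-t}q_1^t$ interpolates with gain $(M-N)\,t\,D_{1-t}(q_0\|q_1)$.*

(c) *Let $\nu=0$, $b=0$, and $M<\infty$. For each $\lambda>0$, some pmf interpolates with gain $t(1-t)\Psi_\lambda(\|q_0-q_1\|)$, where*

$$\Psi_\lambda(\delta)=M\left(\frac{\lambda\delta}{2}-\frac{\lambda^2}{8}\right)-\int_{(0,1)}\left(\lambda\wedge\frac{(1-\alpha)\lambda^2}{8\alpha}\right)\mu(d\alpha).$$

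(d) *Let $\nu=0$, $b=0$, and $\mu((0,\beta))=0$ for a $\beta\in(0,1)$. Put $s=1-\beta$ and $r=((1-t)q_0^s+tcq_1^s)^{1/s}$ for a $c>0$. Then $r/\|r\|$ interpolates with gain $M\left(\frac ts\ln c-\ln\|r\|\right)$.*

In particular, midpoints exist for every admissible divergence. Convexity in coordinates other than $q$ itself has been used before for a single order: [10] works in a uniformly convex space, and [11] uses geodesic convexity. Part (c) is needed because the orders in a mixture may accumulate at zero.

Uniqueness will follow from a strict form of the midpoint inequality.

**Lemma 3.** *Let $D$ be admissible and not degenerate. For all $K,\delta>0$ there is an $\eta>0$, depending only on $D$, $K$, and $\delta$, with the following property. Any pmfs with $\|q_0-q_1\|\ge\delta$ have a midpoint $q$ such that*

$$D(w\|q)\le\bar D_{1/2}(w)-\eta\qquad\text{whenever }\bar D_{1/2}(w)\le K.$$

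## IV. The Augustin Capacity

We treat the existence of a center in §IV.1, its uniqueness in §IV.2, and quantitative bounds in §IV.3. The proofs are in Appendix B and draw on the examples of §V.

### IV.1 Existence of a Center

**Definition 4.** The *Augustin capacity* of $W$ for the constraint set $\mathcal A$ is $C_{W,\mathcal A}=\sup_{p\in\mathcal A}I(p;W)$. Let

$$S_{W,\mathcal A}(q)=\sup_{p\in\mathcal A}D(W\|q|p).$$

A *center* is a $q\in\mathcal P(\mathcal Y)$ with $S_{W,\mathcal A}(q)=C_{W,\mathcal A}$. The capacity defined with $D^\pi$ in place of $D$ is denoted by $C^\pi_{W,\mathcal A}$.

Since $S_{W,\mathcal A}(q)\ge C_{W,\mathcal A}$ for all $q$, the existence of a center implies (1). The centers for $\mathcal A=\{p\}$ are the means of $p$.

**Theorem 1.** *For an additive divergence $D$, the following are equivalent.*

(a) *$D$ is admissible.*

(b) *For every channel and every convex constraint set, a center exists, and hence (1) holds.*

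(c) *Every channel with at most four inputs, at most four outputs, and positive transition probabilities satisfies*

$$\sup_pI(p;W)=\inf_q\max_xD(W(x)\|q).\tag{10}$$

We call the right hand side of (10) the *radius*. The implication from (a) to (b) is a special case of the next lemma, which does not require additivity.

**Lemma 4.** *Let $D$ assign a value in $[0,\infty]$ to every pair of pmfs on a common finite set. Suppose that $D$ is lower semicontinuous, that it satisfies the data processing inequality for stochastic matrices, and that every pair of pmfs has a midpoint. Then for every channel $W$ and convex constraint set $\mathcal A$, there is a $q\in\mathcal P(\mathcal Y)$ with*

$$S_{W,\mathcal A}(q)=C_{W,\mathcal A}=\sup_\pi C^\pi_{W,\mathcal A}.\tag{11}$$

On finite sets, the proof is the separation argument for Ky Fan's convexlike minimax theorem [12]. The passage to general spaces goes through finitely additive measures, a device used for $f$-divergences by Gushchin and Zhdanov [8], [13].

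### IV.2 Uniqueness of the Center

**Theorem 2.** *Let $D$ be admissible.*

(a) *Suppose that $D$ is not degenerate. Then every $p$ with $I(p;W)<\infty$ has a unique mean $q_p$, and every convex $\mathcal A$ with $C_{W,\mathcal A}<\infty$ has a unique center $q_{W,\mathcal A}$. Moreover, for all $K,\delta>0$ there is an $\eta>0$, depending only on $D$, $K$, and $\delta$, such that for every channel, every convex $\mathcal A$ with $C_{W,\mathcal A}\le K$, and every $p\in\mathcal A$,*

$$C_{W,\mathcal A}-I(p;W)<\eta\quad\Longrightarrow\quad\|q_p-q_{W,\mathcal A}\|<\delta.$$

*Thus the means of every capacity achieving sequence converge to the center in total variation.*

(b) *Suppose that $D$ is degenerate. Then a binary symmetric channel with a one-point constraint set has finite capacity and infinitely many centers.*

Hence all conclusions of [1, Thm. 1] hold for an additive divergence iff it is admissible and not degenerate.

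### IV.3 Van Erven–Harremoës Bounds

**Theorem 3.** *Let $\mathcal A$ be convex with $C_{W,\mathcal A}<\infty$, and let $q\in\mathcal P(\mathcal Y)$.*

(a) *If $D$ is geometric and $N<M$, then*

$$S_{W,\mathcal A}(q)\ge C_{W,\mathcal A}+(M-N)\,D_1(q_{W,\mathcal A}\|q).$$

(b) *If $\nu=0$, $b=0$, and $\mu((0,\beta))=0$ for a $\beta\in(0,1)$, then*

$$S_{W,\mathcal A}(q)\ge C_{W,\mathcal A}+M\,D_\beta(q_{W,\mathcal A}\|q).$$

(c) *If $\nu=0$, $b=0$, and $J=\int(\alpha\wedge1)^{-1}d\mu<\infty$, then*

$$S_{W,\mathcal A}(q)\ge C_{W,\mathcal A}+\frac{M^2}{2J}\,\|q_{W,\mathcal A}-q\|^2.$$

When $\mu$ is a probability measure, the constant in (c) is half the harmonic mean of $\alpha\wedge1$.

**Corollary 1.** *Let $D=D_\alpha$ with $\alpha\in(0,\infty]$. Then (1) holds for every channel and every convex constraint set $\mathcal A\subset\mathcal P(\mathcal X)$. If $C_{W,\mathcal A}<\infty$, then the center is unique, and for all $p\in\mathcal A$ and $q\in\mathcal P(\mathcal Y)$,*

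$$D_{\alpha\wedge1}(q_p\|q_{W,\mathcal A})\le C_{W,\mathcal A}-I(p;W),\qquad D_{\alpha\wedge1}(q_{W,\mathcal A}\|q)\le S_{W,\mathcal A}(q)-C_{W,\mathcal A}.$$

The two inequalities are Theorem 3(a,b) applied to the constraint sets $\{p\}$ and $\mathcal A$, respectively.

## V. Examples

Example 1 proves Theorem 2(b). Examples 2–4 violate (10) for every additive divergence that is not admissible. Example 5 concerns continuity in the order.

### V.1 Binary Symmetric Channels

Let $W(0)=(\epsilon,1-\epsilon)$ and $W(1)=(1-\epsilon,\epsilon)$, where $0<\epsilon<1/2$. With $\bar u=1-u$ and $q^u=(u,\bar u)$, define

$$F(u)=D(W(0)\|q^u)+D(W(1)\|q^u).$$

**Example 1** (A Continuum of Centers). Let $D$ be given by (8), and let $\mathcal A$ consist of the uniform distribution. Take $u\in[\epsilon,1-\epsilon]$. Summed over the two inputs, each forward divergence in (8) equals a constant minus $\ln(u\bar u)$, and the reverse divergence equals a constant plus $\ln(u\bar u)$. Thus $F$ is finite and constant on this interval. By (7), replacing a $u$ outside the interval by the nearest endpoint does not increase $F$. Hence $q^u$ is a center for every $u\in[\epsilon,1-\epsilon]$.

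**Example 2** (Excess Reverse Weight). Let $b=0$, $\mu((0,1))=0$, and $N>M$. For every $q$, the uniform pmf lies between $q$ and one of the rows of $W$. The radius is therefore $F(1/2)/2$, by (7). Fix $u\in(0,1/2)$. Averaging the bounds on $I(p;W)$ given by $q^u$ and $q^{\bar u}$ shows that the capacity is at most $F(u)/2$. It remains to show that $F(1/2)>F(u)$ for small $\epsilon$.

Let $\gamma=-\ln(4u\bar u)>0$. As $\epsilon\downarrow0$, the contribution of a forward order $\alpha\ge1$ to $F(1/2)-F(u)$ tends to $-\gamma$, and it is bounded uniformly in $\alpha$ and $\epsilon$. The contribution of a reverse order $\tau<\infty$ is

$$\frac1{\tau-1}\ln\frac{4^{-\tau}(1+\xi)^2}{(u^\tau+\xi\bar u^\tau)(\bar u^\tau+\xi u^\tau)},\qquad\text{where }\xi=\left(\frac{\epsilon}{1-\epsilon}\right)^{\tau-1}.$$

This tends to $\tau'\gamma$. It is at least $-\ln4$, because the denominator is at most $(1+\xi)^2/4$ by the arithmetic-geometric mean inequality. For $\tau=\infty$ the contribution equals $\gamma$ once $\epsilon<u$. Since $\nu$ is finite, Fatou's lemma gives

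$$\liminf_{\epsilon\downarrow0}\,[F(1/2)-F(u)]\ge(N-M)\gamma>0.$$

### V.2 Channels with Four Inputs and Four Outputs

Let both alphabets be $\{0,1,2,3\}$. For $a\in[0,\infty)^4$ with smallest entry zero, let $w_L[a]$ be the pmf proportional to $e^{-La}$.

Consider pmfs $q_L$ such that $q_L\to\bar q$ and $-\frac1L\ln q_L\to\ell\in[0,\infty]^4$ along a sequence $L\to\infty$. Then $\ell$ vanishes on the support of $\bar q$; we call such a pair $(\ell,\bar q)$ *consistent*. Define

$$\varphi_\alpha=\begin{cases}\min_y\left[\ell(y)+\frac{\alpha}{1-\alpha}a(y)\right]&\alpha<1,\\[2pt] \text{the average of }\ell\text{ over the zeros of }a&\alpha=1,\\[2pt] \max_y\left[\ell(y)-\alpha'a(y)\right]&\alpha>1,\end{cases}$$

$$\Phi(a;\ell,\bar q)=\int\varphi_\alpha\,\mu(d\alpha)+b\sum_y\bar q(y)a(y)+\int\max_y\left[a(y)-\tau'\ell(y)\right]\nu(d\tau).$$

Both integrands are non-negative. We claim that

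$$\liminf\tfrac1LD(w_L[a]\,\|\,q_L)\ge\Phi(a;\ell,\bar q),\tag{12}$$

and that the limit exists and equals $\Phi$ when $\ell$ is finite.

For a single order other than one, this holds because a finite sum has the exponential rate of its largest term. For the two Kullback–Leibler terms, it follows from $D_1(v\|r)=\sum v\ln\frac1r+O(1)$, in which the summands are non-negative. Integration over the orders is justified by Fatou's lemma and, for finite $\ell$, by (6) and dominated convergence.

Each of the next two examples specifies finite vectors $a_0,\dots,a_3,\ell_0,\ell_1$ and a number $\rho$. With $\bar q_i$ uniform on the zeros of $\ell_i$, they satisfy:

(i) $\frac12\Phi(a_x;\ell_0,\bar q_0)+\frac12\Phi(a_x;\ell_1,\bar q_1)=\rho$ for every $x$;

(ii) $\max_x\Phi(a_x;\ell,\bar q)>\rho$ for every consistent pair $(\ell,\bar q)$.

These conditions imply that the channel $W_L(x)=w_L[a_x]$ violates (10) for all large $L$. Indeed, by (i), averaging the bounds given by $w_L[\ell_0]$ and $w_L[\ell_1]$ shows that its capacity is at most $\rho L+o(L)$. If (10) held along a sequence $L\to\infty$, there would be pmfs $q_L$ with $\max_xD(W_L(x)\|q_L)\le\rho L+o(L)$. Along a subsequence they would have limits $(\ell,\bar q)$, and (12) would contradict (ii).

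In both examples we use the fact that $\varphi_\alpha=0$ for every $\alpha$ when $a\ge\ell$.

**Example 3** (Forward Orders Below One). Let $\nu\ne0$ and $\mu((0,1))>0$. Choose $H\ge4$ with $\mu((\frac1H,1-\frac1H))>0$, and set

$$\ell_0=(0,1,2,H),\qquad \ell_1=(0,2,1,H),$$

$$a_0=(H,1,1,0),\quad a_1=(0,c,2,H),\quad a_2=(0,2,c,H),\quad a_3=(0,2,2,d).$$

The numbers $c\ge4$ and $d\ge2H$ are chosen below. Write $\kappa=\alpha/(1-\alpha)$. For $i=0,1$, the value of $\Phi(a_0;\ell_i,\bar q_i)$ is

$$\rho=\int_{(0,1)}\min\{\kappa H,\,1+\kappa,\,H\}\,d\mu+H\big(\mu([1,\infty])+b+\|\nu\|\big),$$

which is positive and finite.

Let $G(c,u)=\int(c-\tau'u)^+\,\nu(d\tau)$. It is nonincreasing in $u$, and strictly decreasing as long as it is positive. For $x=1,2,3$ only the $\nu$-integral contributes to (i). Since $c\ge4$ and $d\ge2H$, its integrand is $(a_x(x)-\tau'\ell_i(x))^+$. Thus (i) reduces to

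$$\tfrac12G(c,1)+\tfrac12G(c,2)=\rho,\qquad G(d,H)=\rho.$$

The left hand sides are continuous in $c$ and $d$ and tend to infinity. At $c=4$ and $d=2H$ they are at most $H\|\nu\|\le\rho$. Hence both equations can be solved. Note that $G(c,1)>\rho$.

To verify (ii), suppose that $\Phi(a_x;\ell,\bar q)\le\rho$ for $x=1,2,3$. Then

$$G(c,\ell(1))\le\rho,\qquad G(c,\ell(2))\le\rho,\qquad G(d,\ell(3))\le\rho.$$

It follows that $\ell(1)>1$, $\ell(2)>1$, and $\ell(3)\ge H$. Consistency then forces $\bar q(0)=1$ and $\ell(0)=0$. Therefore

$$\Phi(a_0;\ell,\bar q)\ge\int_{(0,1)}\min\{\kappa H,\,(\ell(1)\wedge\ell(2))+\kappa,\,H\}\,d\mu+H\big(\mu([1,\infty])+b+\|\nu\|\big).$$

This exceeds $\rho$, because $1+\kappa<(\kappa H)\wedge H$ for $\alpha\in(\frac1H,1-\frac1H)$.

**Example 4** (A Reverse Kullback–Leibler Term). Let $\nu\ne0$ and $b>0$, and set

$$\ell_0=(0,0,1,0),\qquad \ell_1=(0,1,0,0),$$

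$$a_0=(c,1,1,0),\quad a_1=(0,6,1,0),\quad a_2=(0,1,6,0),\quad a_3=(0,1,1,c).$$

For $x=1,2$, the left hand side of (i) is

$$\rho=\tfrac76b+\tfrac12\int\big[6+((6-\tau')\vee1)\big]\,d\nu,\qquad\text{so}\qquad\tfrac76b+3\|\nu\|<\rho<\tfrac76b+6\|\nu\|.$$

For $x=0,3$ and $c\ge2$, it is $\frac{c+1}3b+c\|\nu\|$. This is less than $\rho$ at $c=2$, so it equals $\rho$ for some $c>2$.

To verify (ii), let $u=\bar q(1)+\bar q(2)$. By symmetry we may assume $\bar q(1)\ge\bar q(2)$ and $\bar q(0)\ge\bar q(3)$. If $u\ge1/3$, then $\ell(1)=0$ and

$$\Phi(a_1;\ell,\bar q)\ge\tfrac72ub+6\|\nu\|>\rho.$$

If $u<1/3$, then $\ell(0)=0$. Since $c>2$ and $b>0$,

$$\Phi(a_0;\ell,\bar q)\ge\left(\tfrac{c(1-u)}2+u\right)b+c\|\nu\|>\tfrac{c+1}3b+c\|\nu\|=\rho.$$

### V.3 An Erasure Channel

**Example 5** (A Jump at Order One). Let the inputs be the positive integers, and let $W(x)$ give probability $1/2$ to each of $x$ and $0$. Let $\mathcal A$ consist of the finitely supported $p$ with $\sum_xp(x)\ln x\le4$. Write $C_\alpha$ for the capacity when $D=D_\alpha$.

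Put $q(0)=1/2$ and $q(x)=x^{-3/2}/(2\zeta)$ for $x\ge1$, where $\zeta=\sum_{x\ge1}x^{-3/2}<e$. Then

$$D_\infty(W(x)\|q)=2D_1(W(x)\|q)\le1+\tfrac32\ln x.$$

Hence $C_1\le7/2$, and $C_\alpha\le7$ for all $\alpha$.

Now let $\alpha>1$. Every output distribution $q$ satisfies $D_\alpha(W(x)\|q)\ge-\ln q(x)-\alpha'\ln2$. For $n>e^4$, mix the uniform distribution on $\{1,\dots,n\}$, with weight $4/\ln n$, and the point mass at $1$. The resulting $p$ lies in $\mathcal A$, and Jensen's inequality gives

$$I(p;W)\ge\frac4{\ln n}\,(\ln n-\alpha'\ln2).$$

Letting $n\to\infty$, we obtain $C_1\le7/2<4\le C_\alpha\le7$ for every $\alpha>1$.

## VI. Discussion

For an additive divergence, the minimax theorem holds exactly when any two output distributions have a midpoint. Whenever midpoints exist, either the arithmetic mean or the normalized geometric mean provides them. The condition $N\le M$ comes from the normalization: by (3), it lowers the forward terms at rate $M$ and raises the reverse terms at rate $N$.

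The geometric family goes beyond convexity in $q$. For $w=(\epsilon,1-\epsilon)$ and $q=(u,1-u)$, the geometric divergence $D_2(w\|q)+\frac12D_2(q\|w)$ equals $\frac12\ln\frac1\epsilon+\ln\frac u{1-u}+o(1)$. It is therefore not convex in $u$ for small $\epsilon$.

Our classification concerns Augustin's form of the information, in which the input is averaged outside the divergence. We have not classified the form based on joint distributions, and we do not claim that the constants of Theorem 3 are optimal for mixtures.

## Appendix

### A. Proofs of the Lemmas on the Augustin Information

**Proof of Lemma 1.** Suppose that $\mathcal Y$ is countably generated, and take a refining sequence $\pi_j$ that generates it. By §II.1 and monotone convergence in (2),

$$D(W(x)_{\pi_j}\|q_{\pi_j})\uparrow D(W(x)\|q)\qquad\forall x.$$

Hence the limit is measurable in $x$, and its integral is $\lim_jD^{\pi_j}(W\|q|p)$. By data processing, no partition gives a larger value.

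If $p$ has finite support, consider the densities of $q$ and of the finitely many relevant $W(x)$ with respect to their sum. The $\sigma$-algebra they generate is countably generated, and restriction to it preserves the divergences. The same argument applies to it. ∎

**Proof of Lemma 2.** In each interpolation inequality we may assume $\bar D_t(w)<\infty$.

(a) Both $D_\alpha(w\|\cdot)$ and $D_1(\cdot\|w)$ are convex.

(b) Since $\mu([1,\infty])>0$, finiteness of $\bar D_t(w)$ requires $w\ll q_0$ and $w\ll q_1$. This is impossible if $q_0\perp q_1$. Otherwise let $r=q_0^{1-t}q_1^t$. For $\alpha\ge1$ and $\tau>1$,

$$\begin{aligned}D_\alpha(w\|r)&\le(1-t)D_\alpha(w\|q_0)+tD_\alpha(w\|q_1),\\ D_\tau(r\|w)&\le(1-t)D_\tau(q_0\|w)+tD_\tau(q_1\|w).\end{aligned}\tag{13}$$

For orders in $(1,\infty)$ this is Hölder's inequality, and for orders $1$ and $\infty$ it is immediate. By (3),

$$D\big(w\,\big\|\,r/\|r\|\big)\le\bar D_t(w)+(M-N)\ln\|r\|.$$

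Finally, $\ln\|r\|=-tD_{1-t}(q_0\|q_1)$.

(c) Let $h$ be a real vector with $\max h-\min h\le\lambda$, and put

$$r=(1-t)e^{-th}q_0+te^{(1-t)h}q_1.$$

Then $r\ge q_0^{1-t}q_1^t$ by the arithmetic-geometric mean inequality. Hence the first line of (13) holds for this $r$ and all $\alpha\ge1$.

For $\alpha<1$, let $v_i$ be the tilted pmf of $w$ and $q_i$. Put $v=(1-t)v_0+tv_1$ and $d=\|v_0-v_1\|\le2$. The log-sum inequality gives

$$D_1(v\|r)\le(1-t)D_1(v_0\|q_0)+tD_1(v_1\|q_1)+t(1-t)\big(\mathbf E_{v_0}h-\mathbf E_{v_1}h\big),$$

and $\mathbf E_{v_0}h-\mathbf E_{v_1}h\le\lambda d/2$. Insert this and (5) in (4), and use the equality case of (4) for $v_0$ and $v_1$. The result is

$$D_\alpha(w\|r)\le(1-t)D_\alpha(w\|q_0)+tD_\alpha(w\|q_1)+t(1-t)\left[\frac{\lambda d}2-\frac{\alpha d^2}{2(1-\alpha)}\right].\tag{14}$$

The bracket is at most $\lambda\wedge\frac{(1-\alpha)\lambda^2}{8\alpha}$.

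Now take $h=\lambda\mathbb 1_{\{q_0>q_1\}}+\gamma$, with the constant $\gamma$ chosen so that $\mathbf E_{q_0}e^{-th}=\mathbf E_{q_1}e^{(1-t)h}$. The common value is $\|r\|$. Hoeffding's lemma, $\ln\mathbf Ee^{\theta h}\le\theta\,\mathbf Eh+\theta^2\lambda^2/8$, yields

$$\ln\|r\|=(1-t)\ln\mathbf E_{q_0}e^{-th}+t\ln\mathbf E_{q_1}e^{(1-t)h}\le-t(1-t)\left(\frac{\lambda\|q_0-q_1\|}2-\frac{\lambda^2}8\right).$$

Normalizing $r$ by means of (3) and integrating over $\alpha$ proves the claim.

(d) Let $\alpha\ge\beta$. Then $e^{-sD_\alpha(w\|r)}$ is the $w$-weighted power mean of $r^s/w^s$ with exponent $(1-\alpha)/s\le1$. Such a mean is concave, so $D_\alpha(w\|r)$ is a convex function of $r^s$. Hence

$$D_\alpha(w\|r)\le(1-t)D_\alpha(w\|q_0)+tD_\alpha(w\|c^{1/s}q_1).$$

Apply (3) and integrate over $\alpha$. ∎

**Proof of Lemma 3.** Take $t=1/2$, and note that $\bar D_{1/2}(w)\le K$ implies $D(w\|q_i)\le2K$. In the geometric cases we may assume that $q_0$ and $q_1$ are not singular. The following five cases are exhaustive.

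*(i) $D$ is arithmetic and $b>0$.* By (5), the arithmetic mean works with $\eta=b\delta^2/8$.

*(ii) $D$ is arithmetic, $b=0$, and $M<\infty$.* By bounded convergence, $\Psi_\lambda(\delta)/\lambda\to M\delta/2>0$ as $\lambda\downarrow0$. Apply Lemma 2(c) with a small $\lambda$, and take $\eta=\Psi_\lambda(\delta)/4$.

*(iii) $D$ is arithmetic and $M=\infty$.* Choose $\alpha_0\in(0,1)$ with $\mu([\alpha_0,\infty])\ge64K/\delta^2$. For $\alpha\le\alpha_0$, the equality case of (4) and monotonicity in the order give

$$D_1(v_i\|q_i)\le D_\alpha(w\|q_i)\le\frac{2K}{\mu([\alpha_0,\infty])}\le\frac{\delta^2}{32}.$$

Thus $\|v_i-q_i\|\le\delta/4$, and so $\|v_0-v_1\|\ge\delta/2$. Apply (14) with $h=0$ and $\lambda=0$ to these orders, and convexity to all other terms. The arithmetic mean then works with

$$\eta=\frac{\delta^2}{32}\int_{(0,\alpha_0]}\alpha\,d\mu,$$

which is positive because $\mu((0,\alpha_0])=\infty$.

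*(iv) $D$ is geometric and $N<M$.* Lemma 2(b) and Pinsker's inequality give $\eta=(M-N)\delta^2/8$.

*(v) $D$ is geometric, $N=M$, and $\mu((1,\infty))+\nu((1,\infty))>0$.* We use the normalized geometric mean $q$. Both $\mu$ and $\nu$ are non-zero, so $\bar D_{1/2}(w)\le K$ forces $w$, $q_0$, and $q_1$ to have the same support. Let $z_i=q_i/w$, let $\mathbf E$ denote expectation under $w$, and put

$$B_s=\frac{\mathbf E(z_0z_1)^{s/2}}{\sqrt{\mathbf Ez_0^s\,\mathbf Ez_1^s}}\le1.$$

Keeping the slack in (13), we get

$$\bar D_{1/2}(w)-D(w\|q)\ge\int_{(1,\infty)}\frac{-\ln B_{1-\alpha}}{\alpha-1}\,\mu(d\alpha)+\int_{(1,\infty)}\frac{-\ln B_\tau}{\tau-1}\,\nu(d\tau).$$

Suppose that no $\eta$ works. Then the right hand side tends to zero along a sequence of triples $(w,q_0,q_1)$, on varying finite sets, with $\bar D_{1/2}(w)\le K$ and $\mathbf E|z_0-z_1|\ge\delta$. Along a subsequence, both integrands tend to zero almost everywhere.

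We have $\mu([\alpha,\infty])>0$ for $\mu$-almost every $\alpha$, and likewise for $\nu$. Hence we can fix an exponent $s$ with $B_s\to1$ that has one of two forms:

- $s=1-\alpha$, with $\alpha\in(1,\infty)$ and $\mu([\alpha,\infty])>0$; or
- $s=\tau$, with $\tau\in(1,\infty)$ and $\nu([\tau,\infty])>0$.

The quantity $Z_i=\mathbf Ez_i^s$ equals $e^{(\alpha-1)D_\alpha(w\|q_i)}$ or $e^{(\tau-1)D_\tau(q_i\|w)}$, respectively. It is at least one, and it is bounded along the sequence by monotonicity in the order. For the same reason, $\mathbf Ez_i^{\tau_1}$ is bounded for any fixed $\tau_1\in(1,\infty)$ with $\nu([\tau_1,\infty])>0$. Such a $\tau_1$ exists, so the variables $u_i=z_i/Z_i^{1/s}$ are uniformly integrable. Furthermore,

$$\mathbf E\big(u_0^{s/2}-u_1^{s/2}\big)^2=2-2B_s\to0.$$

For each $R<\infty$, the map $u\mapsto u^{s/2}$ on $(0,R]$ has a uniformly continuous inverse. Also $w(u_0\vee u_1>R)=O(1/R)$, uniformly along the sequence. Thus $u_0-u_1\to0$ in probability, and uniform integrability gives $\mathbf E|u_0-u_1|\to0$.

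Finally, $z_i=u_i/\mathbf Eu_i$, and $\mathbf Eu_0=Z_0^{-1/s}$ is bounded away from zero. Therefore

$$\mathbf E|z_0-z_1|\le\frac{2\,\mathbf E|u_0-u_1|}{\mathbf Eu_0}\to0,$$

which is a contradiction. ∎

### B. Proofs of the Results on the Augustin Capacity

**Proof of Lemma 4.** Let $c=\sup_\pi C^\pi_{W,\mathcal A}$. Since $c\le C_{W,\mathcal A}\le S_{W,\mathcal A}(q)$ for all $q$, it suffices to find a $q$ with $S_{W,\mathcal A}(q)\le c$. We may assume $c<\infty$. Note that $D^\pi(W\|q|p)$ depends on $q$ only through $q_\pi$, and is lower semicontinuous in $q_\pi$ by Fatou's lemma.

*(i) For any $\pi$ and $p_1,\dots,p_n\in\mathcal A$, some $q$ satisfies $D^\pi(W\|q|p_j)\le c$ for all $j$.* Let

$$\Gamma=\{u\in\mathbb R^n:\ \exists q\text{ such that }D^\pi(W\|q|p_j)\le u_j\ \forall j\}.$$

This subset of $[0,\infty)^n$ is closed, because the pmfs on $\pi$ form a compact set. It is midpoint convex, by the integrated midpoint inequality. Hence it is convex.

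Let $\theta$ be a probability vector with positive entries. Then $\sum_j\theta_jp_j\in\mathcal A$, so some $q$ satisfies $\sum_j\theta_jD^\pi(W\|q|p_j)\le c$. Each summand is finite, so $\Gamma$ contains a point with $\theta\cdot u\le c$. In particular, $\Gamma$ is non-empty.

Suppose that $(c,\dots,c)\notin\Gamma$. Since $\Gamma$ is closed under increasing coordinates, strict separation gives a probability vector $\theta$ with $\inf_{u\in\Gamma}\theta\cdot u>c$. Since $\Gamma\subset[0,\infty)^n$, this inequality survives mixing $\theta$ with a small multiple of the uniform vector. That contradicts the previous paragraph.

*(ii) Some finitely additive probability $\tilde q$ on $\mathcal Y$ satisfies $D^\pi(W\|\tilde q|p)\le c$ for all $\pi$ and all $p\in\mathcal A$.* The finitely additive probabilities form a compact subset of $[0,1]^{\mathcal Y}$, and each of these inequalities defines a closed subset. Any finitely many of the subsets intersect, by (i) applied to a common refinement of the partitions involved.

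*(iii) $\tilde q$ can be replaced by a probability measure.* By the Yosida–Hewitt decomposition [14], $\tilde q=q_{\mathrm c}+q_{\mathrm f}$, where both parts are non-negative and $q_{\mathrm c}$ is countably additive. The part $q_{\mathrm f}$ has the following property: for every finite measure $m$ and every $\epsilon>0$, there is an $E\in\mathcal Y$ with $m(E)\le\epsilon$ and $q_{\mathrm f}(\mathsf Y\setminus E)\le\epsilon$.

Fix any $r\in\mathcal P(\mathcal Y)$ and put $q=q_{\mathrm c}+q_{\mathrm f}(\mathsf Y)\,r$. Given $p\in\mathcal A$ and $\pi$, choose sets $E_j$ as above for $\epsilon=2^{-j}$ and

$$m=q_{\mathrm c}+\int W(x)\,p(dx).$$

Then $\sum_jW(E_j|x)$ is $p$-integrable, so $W(E_j|x)\to0$ for $p$-almost every $x$.

Let $\pi_j$ be the refinement of $\pi$ by $E_j$. Define a stochastic matrix $V_j$ from $\pi_j$ to $\pi$ as follows. Outside $E_j$ it reports the cell of $\pi$, and inside $E_j$ it reports a sample from $r_\pi$. For each $B\in\pi$,

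$$(\tilde q_{\pi_j}V_j)(B)=\tilde q(B\setminus E_j)+\tilde q(E_j)\,r(B)\to q(B).$$

Similarly, $W(x)_{\pi_j}V_j\to W(x)_\pi$ for $p$-almost every $x$. Lower semicontinuity, data processing, and Fatou's lemma give

$$D^\pi(W\|q|p)\le\liminf_jD^{\pi_j}(W\|\tilde q|p)\le c.$$

The measure $q$ depends on neither $p$ nor $\pi$, so $S_{W,\mathcal A}(q)\le c$. ∎

**Proof of Theorem 1.** Lemma 2(a,b) and Lemma 4 show that (a) implies (b). Taking $\mathcal A=\mathcal P(\mathcal X)$ shows that (b) implies (c).

If (a) fails, then $\nu\ne0$ and $D$ is not geometric. Then (c) fails by Example 3 if $\mu((0,1))>0$, and by Example 4 if $b>0$. In the remaining case $N>M$, and (c) fails by Example 2. ∎

**Proof of Theorem 2.** Part (b) is Example 1. For (a), let $\eta$ be the constant of Lemma 3 for $2K$ and $\delta$. Let $C_{W,\mathcal A}\le K$ and $p\in\mathcal A$. Let $q_0$ be any mean of $p$ and $q_1$ any center; both exist by Theorem 1.

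Suppose that $\|q_0-q_1\|\ge\delta$. If $\pi$ refines a Hahn decomposition of $q_0-q_1$, then the induced pmfs are also at distance at least $\delta$. For these pmfs,

$$\int\bar D_{1/2}(W(x)_\pi)\,p(dx)\le\tfrac12I(p;W)+\tfrac12C_{W,\mathcal A}\le K.$$

By Markov's inequality, the integrand is at most $2K$ with probability at least $1/2$. Integrating the inequalities satisfied by the midpoint of Lemma 3, we obtain

$$C^\pi_{W,\{p\}}\le\tfrac12I(p;W)+\tfrac12C_{W,\mathcal A}-\tfrac\eta2.$$

By (11) and monotonicity under refinement, the supremum of the left hand side over such $\pi$ is $I(p;W)$. Hence $C_{W,\mathcal A}-I(p;W)\ge\eta$.

Consequently, if $C_{W,\mathcal A}-I(p;W)<\eta$, then every center is at distance less than $\delta$ from $q_0$. Such a $p$ exists for every $\delta$, so the center is unique. Uniqueness of the mean is the case $\mathcal A=\{p\}$. ∎

**Proof of Theorem 3.** In each part $D$ is admissible and not degenerate. Write $C=C_{W,\mathcal A}$ and $S=S_{W,\mathcal A}(q)$, and assume $S<\infty$. Let $q_0=q_{W,\mathcal A}$ and $q_1=q$. If some pmf interpolates between $q_{0,\pi}$ and $q_{1,\pi}$ with gain $g$, then integration against each $p\in\mathcal A$ gives

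$$C^\pi_{W,\mathcal A}+g\le(1-t)C+tS.\tag{15}$$

By (11), $C^\pi_{W,\mathcal A}$ increases to $C$ along the directed set of partitions.

(a) The pmfs $q_{0,\pi}$ and $q_{1,\pi}$ are not singular, by Lemma 2(b) and the finiteness of $C$ and $S$. Insert the gain of Lemma 2(b) in (15) and refine $\pi$. This gives

$$S-C\ge(M-N)D_{1-t}(q_0\|q_1).$$

Now let $t\downarrow0$.

(b) Fix a partition $\pi_0$ and a $c>0$. Let $r_\pi$ be the vector of Lemma 2(d) for the pmfs induced on $\pi$. The function $(x,y)\mapsto((1-t)x^s+tcy^s)^{1/s}$ is concave and positively homogeneous, hence superadditive. Thus $\|r_\pi\|\le\|r_{\pi_0}\|$ whenever $\pi$ refines $\pi_0$, and (15) yields

$$t(S-C)\ge M\left(\tfrac ts\ln c-\ln\|r_{\pi_0}\|\right).$$

Let $B=\sum q_{0,\pi_0}^{\beta}q_{1,\pi_0}^{s}$. As $t\downarrow0$,

$$\|r_{\pi_0}\|=1+\tfrac ts(cB-1)+o(t),$$

since the cells on which $q_0$ vanishes contribute $O(t^{1/s})$. Therefore $S-C\ge\frac Ms(\ln c+1-cB)$. The supremum over $c$ of the right hand side is

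$$\frac Ms\ln\frac1B=MD_\beta(q_{0,\pi_0}\|q_{1,\pi_0}).$$

Taking the supremum over $\pi_0$ proves the claim.

(c) Here $M\le J<\infty$, and we may assume that $\delta=\|q_0-q_1\|$ is positive. Apply (15) and Lemma 2(c) on partitions that refine a Hahn decomposition of $q_0-q_1$. Refining $\pi$ and then letting $t\downarrow0$ gives

$$S-C\ge\Psi_\lambda(\delta)\ge\frac{M\lambda\delta}2-\frac{J\lambda^2}8.$$

Choose $\lambda=2M\delta/J$. ∎
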